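# The Strength and Complexity of the $(\mathcal Q,S_{\mathcal Q})$ Inequalities for Stochastic Uncapacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Ahmed and Nemhauser introduced the $(\mathcal Q,S_{\mathcal Q})$ inequalities for uncapacitated lot-sizing on a scenario tree. They separated those with $|\mathcal Q|\le 2$ exactly and suggested that separating the whole class is NP-hard. We determine how much the remaining inequalities can add. For positive demands and nonnegative costs in the formulation without inventory variables, the inequalities with $|\mathcal Q|\le k$ give at least $1-1/m(k)$ times the linear programming bound of the whole class. Here $m(k)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $k$. We construct two-stage instances showing that this constant is best possible for every $k$. For $k=2$ it equals $1-1/(e^2-e)\approx0.786$. We then prove that separation is strongly NP-complete for three stages. On trees with $N$ nodes and at most $K$ children per node, separation takes $O(2^KN^3)$ operations, and an exact extended formulation of the closure needs $2^{\Omega(K)}$ inequalities in the worst case, even when $N=O(K^3)$.

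**Key words.** Stochastic Lot-Sizing – Valid Inequalities – Worst-Case Analysis – Separation – Extended Formulations

---

## 1. Introduction

In stochastic uncapacitated lot-sizing, production and set-up decisions are made at the nodes of a scenario tree, and demand must be met along every path. Let $\mathcal V$ be the node set, $\mathcal P(i)$ the path from the root to node $i$, and $b_i$ the total demand on that path. After the inventory variables are eliminated, the problem reads (cf. [11]):

$$
\begin{aligned}
\text{(SLS)}:\ \min\ &\sum_{i\in\mathcal V}(\bar\alpha_ix_i+\bar\beta_iy_i)\\
\text{s.t. }\ &\sum_{j\in\mathcal P(i)}x_j\ge b_i && i\in\mathcal V,\\
&0\le x_i\le M_iy_i,\quad y_i\in\{0,1\} && i\in\mathcal V.
\end{aligned}
$$

Here $x_i$ is the quantity produced, $y_i$ is the set-up indicator, and $M_i$ is the largest total demand on a path that starts at $i$. The cost coefficients include the node probabilities and the holding costs. The objective differs from the expected cost by a constant, which is zero if there are no holding costs.

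When the tree is a path, the $(\ell,S)$ inequalities of Barany, Van Roy and Wolsey [1] give the convex hull. Guan, Ahmed and Nemhauser [11] extended them to the $(\mathcal Q,S_{\mathcal Q})$ inequalities, which combine the paths to a set $\mathcal Q$ of nodes. These give the convex hull for two stages [9]. Di Summa and Wolsey [3] explained and enlarged the class using the mixing procedure of Günlük and Pochet [13]. Guan, Ahmed and Nemhauser [10] obtained the more general tree inequalities. Although (SLS) is polynomially solvable [12], such inequalities are useful because they remain valid in larger models.

The algorithm of [11] enumerates the sets with $|\mathcal Q|\le2$ and handles larger sets heuristically, because its authors expected exact separation to be NP-hard. In their experiments the small sets account for nearly all of the improvement in the bound. This raises two questions: how much can the large sets add, and how hard are they to find? To our knowledge neither has been answered.

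In this paper we answer both. For nonnegative costs, the worst-case ratio between the bound from $|\mathcal Q|\le k$ and the bound from all $\mathcal Q$ is exactly $1-1/m(k)$, where $m$ is the renewal function of the uniform distribution. In particular, complete separation can raise the bound from $|\mathcal Q|\le2$ by a factor arbitrarily close to
$$\frac{e^2-e}{e^2-e-1}\approx1.272,$$
and by no more, even if all tree inequalities are used. These ratios refer to the objective of (SLS) as written. They compare two relaxations, and we obtain integrality gaps from them only for two stages.

We also confirm that separation is NP-hard, already for three stages. For the $(\mathcal Q,S_{\mathcal Q})$ inequalities the difficulty comes from the number of children per node: separation is polynomial when this number is bounded, as it is in the experiments of [11]. For tree inequalities, separation is NP-complete even on binary trees.

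Comparing classes of inequalities by scaling follows Goemans [6]. For $k=1$, the distribution that we use to sample demand levels is the one used by Bergemann and Schlag [2] for minimax-regret pricing. Other borrowed ideas are credited where they appear.

## 2. The $(\mathcal Q,S_{\mathcal Q})$ Inequalities

The tree has $N$ nodes and root $0$. Node $i$ has parent $a(i)$, set of children $\mathcal C(i)$, and demand $d_i$. We assume throughout that $d_i>0$. The set $\mathcal V(i)$ consists of $i$ and its descendants. We call $b_i$ the *level* of $i$ and put $b_{a(0)}=0$, so that $M_i=\max_{j\in\mathcal V(i)}b_j-b_{a(i)}$. We write $x(S)=\sum_{i\in S}x_i$ and $[n]=\{1,\dots,n\}$.

Consider the following properties of a nonempty set $\mathcal Q=\{q_1,\dots,q_Q\}\subseteq\mathcal V$.

- (A1) $b_{q_1}<\dots<b_{q_Q}$.
- (A2) No member of $\mathcal Q$ is a proper descendant of another.
- (A3) For every node $i$, the members of $\mathcal Q\cap\mathcal V(i)$ have consecutive indices.

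Suppose that (A1) holds. Put $b_{q_0}=0$, $b_{\mathcal Q}=b_{q_Q}$ and $\mathcal V_{\mathcal Q}=\bigcup_{q\in\mathcal Q}\mathcal P(q)$. For $\theta\in(b_{q_{l-1}},b_{q_l}]$, let $q(\theta)=q_l$, and let $q^*(\theta)$ be the first node of $\mathcal P(q_l)$ whose level is at least $\theta$. Define
$$
\Theta_{\mathcal Q}(i)=\{\theta\in(0,b_{\mathcal Q}]: i\in\mathcal P(q^*(\theta))\}
=\{\theta\in(b_{a(i)},b_{\mathcal Q}]: q(\theta)\in\mathcal V(i)\},
$$
and let $\Delta_{\mathcal Q}(i)$ be the length of this set. Note that $\Delta_{\mathcal Q}(i)\le M_i$ and $\Delta_{\mathcal Q}(0)=b_{\mathcal Q}$. For $S\subseteq\mathcal V_{\mathcal Q}$, the *tree inequality* of $(\mathcal Q,S)$ is
$$
\sum_{i\in S}x_i+\sum_{i\in\mathcal V_{\mathcal Q}\setminus S}\Delta_{\mathcal Q}(i)\,y_i\ \ge\ b_{\mathcal Q}. \tag{1}
$$
Up to dominance, these are the tree inequalities of [10] for (SLS); see also [3].

If (A3) holds and $\mathcal Q\cap\mathcal V(i)=\{q_l,\dots,q_{l'}\}$, then $\Theta_{\mathcal Q}(i)$ is an interval and
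$$
\Delta_{\mathcal Q}(i)=b_{q_{l'}}-\max\{b_{q_{l-1}},b_{a(i)}\}. \tag{2}
$$
This is the coefficient defined in [11]. Thus the *$(\mathcal Q,S_{\mathcal Q})$ inequalities* are the inequalities (1) for which (A1)–(A3) hold. The demand constraints of (SLS) are the case $\mathcal Q=\{i\}$, $S=\mathcal P(i)$.

It is convenient to rewrite (1) as
$$
x(S)\ \ge\ \int_0^{b_{\mathcal Q}}r(\theta)\,d\theta,\qquad r(\theta)=1-y\big(\mathcal P(q^*(\theta))\setminus S\big). \tag{3}
$$
The function $r$ is constant on each interval $(b,b']$ between consecutive members of $\{0\}\cup\{b_i:i\in\mathcal V\}$.

The next lemma restates known facts [10, 11] in this notation.

**Lemma 1.** *(i) Inequality (1) is valid for (SLS). (ii) If $\mathcal Q$ satisfies (A1) and (A3), then some subset of $\mathcal Q$ satisfies (A1)–(A3) and gives the same inequality.*

*Proof.* (i) Let $(x,y)$ be feasible, and put $X_i=x(\mathcal P(i))$ and $X_{a(0)}=0$. Assign each $\theta\in(0,b_{\mathcal Q}]$ to the first node $i$ of $\mathcal P(q^*(\theta))$ with $X_i\ge\theta$. The set assigned to $i$ lies in $(X_{a(i)},X_i]\cap\Theta_{\mathcal Q}(i)$, and it is empty if $y_i=0$. Its length is therefore at most $\min\{x_i,\Delta_{\mathcal Q}(i)y_i\}$. Summing over $i$ gives (1).

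(ii) If $q_l$ has a proper descendant in $\mathcal Q$, then (A3) gives $q_{l+1}\in\mathcal V(q_l)$. Deleting $q_l$ changes none of $q^*$, $\mathcal V_{\mathcal Q}$ and $b_{\mathcal Q}$. Repeat until (A2) holds. □

The *closure* is the LP relaxation of (SLS) with all $(\mathcal Q,S_{\mathcal Q})$ inequalities added. Let $z_\infty$ be its optimal value, and let $z_k$ be the value when only those with $|\mathcal Q|\le k$ are added. Define $\hat z_\infty$ and $\hat z_k$ in the same way using tree inequalities. Property (A3) is automatic when $|\mathcal Q|\le2$ and when the tree has two stages. By Lemma 1(ii), the two classes coincide in these cases.

## 3. Strength of the Inequalities with $|\mathcal Q|\le k$

For $u\ge0$, let $m(u)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $u$. Put $m(u)=0$ for $u<0$. Conditioning on the first variable gives
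$$
m(u)=1+\int_{u-1}^u m(v)\,dv\qquad(u\ge0). \tag{4}
$$
Thus $m(0)=1$, the function $m$ is continuous and strictly increasing on $[0,\infty)$, and
$$
m'(u)=m(u)-m(u-1)\qquad(u>0,\ u\ne1). \tag{5}
$$
Solving (5) one unit interval at a time gives Table 1. Renewal theory gives $m(k)=2k+\frac23+o(1)$ [4, Chapter XI].

| $k$ | $m(k)$ | $1-1/m(k)$ |
|---|---|---|
| 1 | $e$ | 0.632 |
| 2 | $e^2-e$ | 0.786 |
| 3 | $e^3-2e^2+e/2$ | 0.850 |
| 4 | $e^4-3e^3+2e^2-e/6$ | 0.885 |

**Table 1.** The worst-case ratios, rounded to three decimals

### 3.1. A guarantee for every tree

We first show that a $k$-term Riemann sum for (3) can be realized by an inequality with at most $k$ nodes. The selection of records in the proof is the usual device for separating mixing inequalities [13].

**Lemma 2.** *Let $(x,y)\ge0$, let $\mathcal Q$ satisfy (A1), and let $S\subseteq\mathcal V_{\mathcal Q}$. Suppose that $0=\theta_0<\theta_1<\dots<\theta_k\le b_{\mathcal Q}$ and*
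$$
\sum_{l=1}^k(\theta_l-\theta_{l-1})\,r(\theta_l)>x(S).
$$
*Then there is a set $\mathcal Q'\subseteq\{q^*(\theta_l):r(\theta_l)>0\}$ satisfying (A1) such that $(x,y)$ violates the tree inequality of $(\mathcal Q',S\cap\mathcal V_{\mathcal Q'})$. If $\mathcal Q$ satisfies (A3), so does $\mathcal Q'$.*

*Proof.* Write $i_l=q^*(\theta_l)$ and $r_l=r(\theta_l)$. For $l<l'$, either $i_l=i_{l'}$ or $b_{i_l}<b_{i_{l'}}$. This is clear if $q(\theta_l)=q(\theta_{l'})$. Otherwise it follows from
$$b_{i_l}\le b_{q(\theta_l)}<\theta_{l'}\le b_{i_{l'}}.$$

Call $l$ a *record* if $r_l>\max\{0,r_{l+1},\dots,r_k\}$, and let $\mathcal Q'$ consist of the nodes $i_l$ of the records. Records exist because $x(S)\ge0$. Different records have different values $r_l$, and hence different nodes. So $\mathcal Q'$ satisfies (A1). If $\mathcal Q$ satisfies (A3), then each $\Theta_{\mathcal Q}(i)$ is an interval. Since $i_l\in\mathcal V(i)$ exactly when $\theta_l\in\Theta_{\mathcal Q}(i)$, the set $\mathcal Q'$ also satisfies (A3).

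Let $r'$ be the function in (3) for $(\mathcal Q',S\cap\mathcal V_{\mathcal Q'})$. For $\theta\in(0,b_{\mathcal Q'}]$ we have $r'(\theta)\ge r_j>0$, where $j$ is the first record with $b_{i_j}\ge\theta$.

Now let $\theta\in(\theta_{l-1},\theta_l]$ with $r_l>0$. The last index $j'\ge l$ attaining $\max\{r_l,\dots,r_k\}$ is a record, and $b_{i_{j'}}\ge\theta$. Thus $\theta\le b_{\mathcal Q'}$ and $j\le j'$, which gives $r'(\theta)\ge r_j\ge r_{j'}\ge r_l$. Therefore
$$
\int_0^{b_{\mathcal Q'}}r'(\theta)\,d\theta\ \ge\ \sum_{l=1}^k(\theta_l-\theta_{l-1})\max\{r_l,0\}\ >\ x(S)\ \ge\ x(S\cap\mathcal V_{\mathcal Q'}).\qquad\square
$$

**Theorem 1.** *For every instance of (SLS) with $\bar\alpha,\bar\beta\ge0$ and every integer $k\ge1$,*
$$
z_k\ge\Big(1-\frac1{m(k)}\Big)z_\infty\qquad\text{and}\qquad \hat z_k\ge\Big(1-\frac1{m(k)}\Big)\hat z_\infty .
$$

*Proof.* Fix one of the two classes. Let $(x,y)$ belong to the LP relaxation and satisfy all members of the class with $|\mathcal Q|\le k$. By Lemma 1(ii), applying Lemma 2 to a member of the class produces a member of the same class. Put $\lambda=m(k)/(m(k)-1)$.

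*Scaling:* We show that $(\lambda x,\lambda y)$ satisfies every member $(\mathcal Q,S)$ of the class. Let $D=b_{\mathcal Q}$ and $\theta(v)=D\,m(v)/m(k)$. For $u\in(0,1)$, take $\theta_l=\theta(u+l-1)$ for $l=0,\dots,k$. Then $\theta_0=0$, and (5) gives $\theta_l-\theta_{l-1}=\theta'(u+l-1)$. Lemma 2 implies
$$
x(S)\ \ge\ \sum_{l=1}^k\theta'(u+l-1)\,r\big(\theta(u+l-1)\big).
$$
Integrating over $u\in(0,1)$, we obtain
$$
x(S)\ \ge\ \int_0^k\theta'(v)\,r(\theta(v))\,dv\ =\ \int_{D/m(k)}^{D}r(\theta)\,d\theta .
$$
Since $r\le1$, the left-hand side of (1) satisfies
$$
x(S)+\int_0^D(1-r(\theta))\,d\theta\ \ge\ D-\frac D{m(k)}=\frac D\lambda ,
$$
as required.

*Restoring the bounds:* Put $x_i'=\min\{\lambda x_i,M_i\}$ and $y_i'=\min\{\lambda y_i,1\}$. Then $0\le x_i'\le M_iy_i'$ and $y_i'\le1$.

Suppose that $(x',y')$ violates a member $(\mathcal Q,S)$ of the class. If $i\in S$ and $x_i'=M_i$, then $x_i'\ge\Delta_{\mathcal Q}(i)y_i'$, so removing $i$ from $S$ preserves the violation. We may therefore assume that $x'=\lambda x$ on $S$.

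Apply Lemma 2 to $(x',y')$, taking as the $\theta_l$ all levels in $(0,b_{\mathcal Q}]$, so that the sum equals the integral in (3). We obtain a violated member $(\mathcal Q',S\cap\mathcal V_{\mathcal Q'})$ with $y'(\mathcal P(q)\setminus S)<1$ for all $q\in\mathcal Q'$. Hence $y'=\lambda y$ on $\mathcal V_{\mathcal Q'}\setminus S$. Then $(\lambda x,\lambda y)$ violates the same inequality, a contradiction.

Thus $(x',y')$ satisfies the whole class, including the demand constraints. Its cost is at most $\lambda$ times that of $(x,y)$. □

### 3.2. Instances that approach the bound

Fix $k$ and put $\rho(u)=m(k-u)$. This function is nonincreasing and vanishes for $u>k$. Let $dm$ be the Stieltjes measure of $m$, which has a unit atom at $0$, and put
$$
A=\int_{[0,k]}\rho(s)\,dm(s).
$$
The next lemma says that every staircase with at most $k$ steps under the curve $(m(u),\rho(u))$ misses an area of at least $m(k)$.

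**Lemma 3.** *If $j\le k$, $u_0=-1$ and $0\le u_1<\dots<u_j\le k$, then*
$$
\sum_{l=1}^j\big(m(u_l)-m(u_{l-1})\big)\rho(u_l)\ \le\ A-m(k).
$$

*Proof.* For $v\in[0,k]$, define
$$
c(v)=\int_{(v-1,v]}\big(\rho(v)-\rho(s+1)\big)\,dm(s).
$$
The integrand is nonnegative for $s\ge v-1$ and nonpositive for $s\le v-1$. Hence $c(v)\ge0$, and for every $u<v$,
$$
\big(m(v)-m(u)\big)\rho(v)\ \le\ c(v)+\int_{(u,v]}\rho(s+1)\,dm(s). \tag{6}
$$

We claim that $c$ is constant. It is continuous on $[0,k]$: the only possible jump is at $v=1$, where the atom leaves the range of integration, and its contribution $\rho(v)-\rho(1)$ tends to zero there. For non-integer $v$, equation (5) gives $\rho'(v)=\rho(v+1)-\rho(v)$. Therefore
$$
\begin{aligned}
c'(v)&=\rho'(v)\big(m(v)-m(v-1)\big)+\big(\rho(v)-\rho(v+1)\big)m'(v)\\
&=m'(v)\big(\rho'(v)+\rho(v)-\rho(v+1)\big)=0,
\end{aligned}
$$
which proves the claim.

Next, integrate $c$ over $[0,k]$ and exchange the integrals. The integrand vanishes when $k<v\le s+1$, and (4) gives $\int_s^{s+1}\rho(v)\,dv=\rho(s)-1$ for $s\in[0,k]$. Thus
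$$
\begin{aligned}
kc&=\int_{[0,k]}\int_s^{s+1}\big(\rho(v)-\rho(s+1)\big)\,dv\,dm(s)\\
&=A-m(k)-\int_{[0,k]}\rho(s+1)\,dm(s).
\end{aligned}
$$
Summing (6) over the pairs $(u_{l-1},u_l)$ and using $jc\le kc$ completes the proof. □

**Theorem 2.** *For every integer $k\ge1$ and every $\varepsilon>0$, there is a two-stage instance with nonnegative costs and no holding costs such that $z_\infty>0$ and*
$$
z_k\le\Big(1-\frac1{m(k)}+\varepsilon\Big)z_\infty .
$$
*Hence both bounds in Theorem 1 are best possible.*

*Proof.* *Construction:* Let $D=m(k)$, let $\delta\in(0,1)$, and let $n$ be a positive integer. The root has demand $\delta$. Its children $\ell_0,\dots,\ell_n$ have levels $m(v_j)$, where $v_j=jk/n$.

As the objective, take the left-hand side of (1) for $\mathcal Q=\{\ell_0,\dots,\ell_n\}$ and $S=\{0\}$:
$$
x_0+(1-\delta)\,y_{\ell_0}+\sum_{j=1}^n\big(m(v_j)-m(v_{j-1})\big)\,y_{\ell_j}.
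$$
This uses only production and set-up costs, and $z_\infty\ge D$. Consider the point
$$
y_0=1,\qquad x_0=\frac AD-1+\delta,\qquad y_{\ell_j}=1-\frac{\rho(v_j)}D,\qquad x_{\ell_j}=M_{\ell_j}y_{\ell_j}.
$$

*Feasibility:* Since $1\le\rho\le D$ on $[0,k]$, we have $D\le A\le D^2$. Hence $\delta\le x_0\le D=M_0$, and all variable bounds hold.

Take a $(\mathcal Q,S_{\mathcal Q})$ inequality with $|\mathcal Q|\le k$. It holds if $0\notin S$, because $y_0=1$. It also holds if $\mathcal Q=\{0\}$. Otherwise $\mathcal Q$ consists of leaves. Every leaf has $x_i=M_iy_i\ge\Delta_{\mathcal Q}(i)y_i$, so it suffices to check $S=\{0\}$. If the levels in $\mathcal Q$ are $m(u_1)<\dots<m(u_j)$, then Lemma 3 gives
$$
\int_0^{b_{\mathcal Q}}r(\theta)\,d\theta\ \le\ \delta+\frac1D\sum_{l=1}^j\big(m(u_l)-m(u_{l-1})\big)\rho(u_l)\ \le\ x_0 .
$$
So the point is feasible for the relaxation defining $z_k$.

*Cost:* We have $y_{\ell_0}=0$. As $n\to\infty$, the cost of the point tends to
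$$
x_0+\int_{[0,k]}\Big(1-\frac{\rho(s)}D\Big)\,dm(s)=x_0+D-\frac AD=D-1+\delta .
$$
Taking $\delta$ small and $n$ large proves the theorem. □

For two stages, the closure is the convex hull of the feasible set of (SLS) [9]. This gives the following consequence.

**Corollary 1.** *Over two-stage instances with nonnegative costs and positive optimal value, the supremum of the ratio of the optimal value of (SLS) to $z_k$ is $m(k)/(m(k)-1)$.*

**Example:** Let the root have demand $1$, and let its three children have demands $10$, $20$ and $30$. Put $y=(1,0,\frac13,\frac23)$, $x_0=\frac{53}3$, and $x_i=d_iy_i$ at the leaves. With $S=\{0\}$, each pair of leaves requires $x_0\ge\frac{53}3$, and single nodes require less. The three leaves together require $x_0\ge21$. For the objective $x_0+10(y_1+y_2+y_3)$, we get $z_2\le\frac{83}3$ and $z_\infty=31$.

## 4. Separation of the $(\mathcal Q,S_{\mathcal Q})$ Inequalities

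The separation problem for a class of inequalities asks whether a given rational point of the LP relaxation violates a member of the class. For both of our classes it is in NP, with $(\mathcal Q,S)$ as a certificate.

### 4.1. Colorings

Let $H\ge2$ and $L\ge8$. A *coloring* is a map $\chi:[L]\to[H]$ from positions to colors. It is *contiguous* if the positions of each color are consecutive. Given profits $w\in[0,1]^{H\times L}$ and charges $f\in[0,1]^H$, its value is
$$
\operatorname{val}(\chi)=\sum_{t=1}^Lw_{\chi(t),t}-\sum_{j\in\chi([L])}f_j .
$$

Consider a scenario tree with the following structure.

- All leaves lie in stage $B+1$, where the root is in stage $1$. Every non-leaf node has demand $1$.
- There are non-root, non-leaf nodes $c_1,\dots,c_H$ with disjoint subtrees.
- The leaves are the pairs $(j,t)\in[H]\times[L]$. Leaf $(j,t)$ lies below $c_j$ and has demand $t$, so its level is $B+t$.

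Call the tree *ordered* if $c_1,\dots,c_H$ are the children of the root and the leaves below each non-root node have consecutive positions $t$.

For $\tau\in[0,L]$, define a point by setting $y_i=1$ at all non-leaf nodes and
$$
x_0=B+\frac{L-1}2+\frac\tau L,\qquad x_{c_j}=\frac{f_j}L,\qquad y_{(j,t)}=\frac{t-w_{jt}}L,\qquad x_{(j,t)}=t\,y_{(j,t)}. \tag{7}
$$
All other $x_i$ are zero. For a coloring $\chi$, let $\mathcal Q_\chi=\{(\chi(t),t):t\in[L]\}$, and let $S_\chi$ be the set of non-leaf nodes of $\mathcal V_{\mathcal Q_\chi}$.

**Lemma 4.**

*(i) At the point (7), the tree inequality of $(\mathcal Q_\chi,S_\chi)$ has slack $(\tau-\operatorname{val}(\chi))/L$. If the tree is ordered and $\chi$ is contiguous, then $\mathcal Q_\chi$ satisfies (A1)–(A3).*

*(ii) If (7) violates the tree inequality of some $(\mathcal Q,S)$, then some coloring has value greater than $\tau$. If $\mathcal Q$ satisfies (A3), this coloring can be taken contiguous.*

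*(iii) The point (7) lies in the LP relaxation and satisfies all tree inequalities with $|\mathcal Q|\le2$.*

*Proof.* (i) Every leaf of $\mathcal Q_\chi$ has coefficient $1$, and the right-hand side is $B+L$. Substituting (7) gives the slack. Properties (A1) and (A2) are clear. In an ordered tree with $\chi$ contiguous, the positions of the members of $\mathcal Q_\chi$ below a non-root node form the intersection of two intervals. This gives (A3).

(ii) Since $y_0=1$ and $x_0\ge B$, a violated inequality has $0\in S$ and at least one leaf in $\mathcal Q$. Let these leaves be $(j_1,t_1),\dots,(j_s,t_s)$, with $0=t_0<t_1<\dots<t_s$, and put $J=\{j_1,\dots,j_s\}$.

Leaf $(j_l,t_l)$ has $\Delta_{\mathcal Q}=t_l-t_{l-1}$. Whether or not it lies in $S$, it contributes at least $(t_l-t_{l-1})y_{(j_l,t_l)}$ to (1). For $j\in J$ we have $\Delta_{\mathcal Q}(c_j)\ge1$, so $c_j$ contributes at least $f_j/L$. The violation therefore implies
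$$
\frac{L(L-1)}2+\tau+\sum_{j\in J}f_j\ <\ \sum_{l=1}^s(t_l-t_{l-1})\big(L-t_l+w_{j_l,t_l}\big). \tag{8}
$$
Define $\chi(t)=j_l$ for $t_{l-1}<t\le t_l$, and $\chi(t)=j_s$ for $t>t_s$. For $t<t_l$ we have $L-t_l+w_{j_l,t_l}\le L-t$. Hence the right-hand side of (8) is at most $\sum_{t=1}^L(L-t+w_{\chi(t),t})$, and $\operatorname{val}(\chi)>\tau$ follows. Property (A3) at the nodes $c_j$ makes $\chi$ contiguous.

(iii) The variable bounds are immediate. If $s\le2$, the right-hand side of (8) is at most the sum of the pairwise products of three nonnegative numbers with sum $L+1$. This is at most $(L+1)^2/3$, which is at most $L(L-1)/2$ for $L\ge8$. So (8) fails, and no inequality with $|\mathcal Q|\le2$ is violated. These include the demand constraints. □

### 4.2. NP-completeness

Let $A_1,\dots,A_s$ be $d$-element sets with union $[n]$, where $n=dp$. List the elements of each set in turn, placing a separator before every list and after the last one. This gives $L=s(d+1)+1$ positions, and we assume $L\ge8$.

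Use $H=n+p+1$ colors: one for each element, and $p+1$ *fillers*. Put $\gamma=1/(L+1)$. A filler has profit $1-\gamma$ at every position. The color of an element has profit $1$ at the positions that list this element, and $0$ elsewhere. Set $f=0$ and
$$
\tau=L(1-\gamma)+\gamma\big(n-\tfrac12\big)\in[0,L].
$$

**Lemma 5.** *A contiguous coloring has value at most $\tau-\gamma/2$ or exactly $\tau+\gamma/2$. In the second case, the non-filler positions carry the colors of their own elements and form the lists of $p$ sets that partition $[n]$. Every partition of $[n]$ into given sets arises in this way.*

*Proof.* If some position has profit $0$, the value is at most $L-1\le L(1-\gamma)\le\tau-\gamma/2$.

Otherwise the value is $L(1-\gamma)+\gamma\nu$, where $\nu$ is the number of non-filler positions. Two adjacent positions never list the same element, so contiguity allows each element color at most once. Thus $\nu\le n$, which gives the two alternatives.

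Suppose that $\nu=n$. The fillers occupy at most $p+1$ intervals, which contain all separators, including positions $1$ and $L$. The other positions therefore form at most $p$ runs, each inside one list. Since $n=dp$, these runs are $p$ complete lists, and each element occurs in them once.

Conversely, given a partition, color its lists by their elements. Give each of the remaining $p+1$ intervals its own filler. □

**Theorem 3.** *Separation of the $(\mathcal Q,S_{\mathcal Q})$ inequalities is strongly NP-complete. This holds for three-stage trees and for points that satisfy all inequalities with $|\mathcal Q|\le2$.*

*Proof.* Deciding whether a family of triples contains a partition of its ground set is NP-complete [5]. Apply the construction with $d=3$ to the three-stage tree in which the $c_j$ are the children of the root. This tree is ordered. By Lemmas 4 and 5, the point (7) violates a $(\mathcal Q,S_{\mathcal Q})$ inequality if and only if a partition exists. The size of the tree and all numerators and denominators are polynomially bounded. □

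**Corollary 2.** *Finding a minimizer of a nonnegative linear objective over the closure is NP-hard under Turing reductions, even for three stages.*

*Proof.* Let $R$ be the closure. An algorithm for this problem optimizes any linear objective over $R+\mathbb R_+^{2N}$, since an objective with a negative entry is unbounded there. This polyhedron has vertices and rays of polynomial encoding length. For such polyhedra, separation reduces in polynomial time to optimization [7, Theorem 6.4.9].

The inequalities (1) have nonnegative coefficients. Hence a point of the LP relaxation lies in $R+\mathbb R_+^{2N}$ if and only if it lies in $R$. Now apply Theorem 3. □

Thus, unless P = NP, this relaxation is harder to solve than the integer program itself. Without (A3), hardness does not need a node with many children.

**Theorem 4.** *Separation of the tree inequalities is strongly NP-complete, even if every node has at most two children.*

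*Proof.* We reduce from set cover [5]. Let $A_1,\dots,A_H$ have union $[L]$, and let $p<L$ be the number of sets allowed. Use a binary tree with $\lceil\log_2H\rceil$ edges from the root to each $c_j$, and $\lceil\log_2L\rceil$ edges from $c_j$ to each of its leaves. It has $O(HL)$ nodes.

Put $w_{jt}=1$ if $t\in A_j$ and $w_{jt}=0$ otherwise. Put $f_j=1$ for all $j$, and $\tau=L-p-\frac12$. A coloring with $g$ colors and $g'$ positions of profit zero has value $L-g-g'$, and it yields a cover by at most $g+g'$ sets. Conversely, a cover by $g$ sets yields a coloring of value at least $L-g$. So a coloring of value greater than $\tau$ exists if and only if $p$ sets suffice. Lemma 4 completes the proof. □

### 4.3. Trees with bounded branching

The next algorithm orders the children of each node by dynamic programming over subsets, in the manner of Held and Karp [14].

**Theorem 5.** *If every node has at most $K$ children, a $(\mathcal Q,S_{\mathcal Q})$ inequality of minimum slack at a given point $(x,y)\ge0$ can be found in $O(2^KN^3)$ arithmetic operations.*

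*Proof.* Let $u$ be zero or a level, and let $v>u$ be the level of a node in $\mathcal V(i)$. Put
$$
\phi_i(u,v)=\min\big\{x_i,\ (v-\max\{u,b_{a(i)}\})\,y_i\big\}.
$$
Consider the sets $\mathcal Q\subseteq\mathcal V(i)$ that satisfy (A1)–(A3), $b_{q_1}>u$ and $b_{\mathcal Q}=v$, and read $b_{q_0}$ as $u$. Charge each node $j\in\mathcal V_{\mathcal Q}\cap\mathcal V(i)$ the amount $\phi_j(b_{q_{l-1}},b_{q_{l'}})$, where $\mathcal Q\cap\mathcal V(j)=\{q_l,\dots,q_{l'}\}$. Let $F_i(u,v)$ be the least total charge. By (2), the minimum slack is $\min_v\{F_0(0,v)-v\}$.

If $v=b_i$, then $\mathcal Q=\{i\}$. If $v>b_i$, the eligible sets are exactly the concatenations, in increasing order of level, of eligible sets below distinct children of $i$. Reading undefined entries as $+\infty$, we obtain
$$
\begin{aligned}
F_i(u,b_i)&=\phi_i(u,b_i),\\
F_i(u,v)&=\phi_i(u,v)+\min_{\emptyset\ne C\subseteq\mathcal C(i)}G_i(C,u,v) &&(v>b_i),\\
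G_i(\{c\},u,v)&=F_c(u,v),\\
G_i(C,u,v)&=\min_{c\in C,\ u<u'<v}\big\{G_i(C\setminus\{c\},u,u')+F_c(u',v)\big\} &&(|C|\ge2).
\end{aligned} \tag{9}
$$

A finite term in the last line is specified by $u$, by $C$, and by two nodes of levels $u'$ and $v$ below different children of $i$. These nodes determine $i$, their lowest common ancestor, and they determine $c$. There are therefore $O(2^KN^3)$ such terms, and the other lines have no more. Backtracking gives $\mathcal Q$, and the minima defining $\phi$ give $S$. □

Theorem 3 can be bypassed if the cut is allowed to come from a larger class. Letchford [15] used the same idea for comb inequalities.

**Proposition 1.** *On any tree, given $(x,y)\ge0$, one can find in $O(N^4)$ arithmetic operations a tree inequality whose slack is at most that of every $(\mathcal Q,S_{\mathcal Q})$ inequality.*

*Proof.* Drop the argument $C$ from (9), so that a child may be used repeatedly. That is, let $G_i(u,v)$ be the least of the terms $F_c(u,v)$ and $G_i(u,u')+F_c(u',v)$ over $c\in\mathcal C(i)$ and $u<u'<v$. There are $O(N^4)$ terms in all, and no value $F_0(0,v)$ increases.

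Unfold an optimal evaluation of $F_0(0,v)$. The intervals of the terminal calls $F_j(u,b_j)$ partition $(0,v]$, and their nodes form a set $\mathcal Q$ satisfying (A1). The calls at a node $i$ have disjoint intervals, whose union is $\{\theta:q(\theta)\in\mathcal V(i)\}$. Their coefficients of $y_i$ therefore add up to $\Delta_{\mathcal Q}(i)$. The function $\Delta\mapsto\min\{x_i,\Delta y_i\}$ is subadditive on $[0,\infty)$, so
$$
\sum_{i\in\mathcal V_{\mathcal Q}}\min\{x_i,\Delta_{\mathcal Q}(i)y_i\}\le F_0(0,v).
$$
Choosing $v$ to minimize $F_0(0,v)-v$ gives the required inequality. □

For two stages the two classes coincide, so Proposition 1 gives exact separation. The number of stages in Theorem 3 is therefore the smallest possible unless P = NP.

## 5. Extended Formulations of the Closure

An extended formulation of a polytope is a linear system whose solution set projects onto that polytope. Its size is its number of inequalities. We show, with no complexity assumption, that exponential dependence on $K$ is necessary for the closure.

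The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use two published results.

- *Yannakakis [18].* If a polytope has an extended formulation of size $R$, then every matrix of slacks of valid inequalities at points of the polytope has nonnegative rank at most $R+1$.
- *Rothvoss [17].* Let $n$ be even. Index rows by the odd sets $U\subseteq[n]$ and columns by the perfect matchings $\Pi$ of the complete graph on $[n]$. Let $\delta(U)$ be the set of edges with exactly one end in $U$. The matrix with entries $|\Pi\cap\delta(U)|-1$ has nonnegative rank $2^{\Omega(n)}$.

**Theorem 6.** *If every node has at most $K$ children, the closure has an extended formulation of size $O(2^KN^3)$. For all large $K$, there are such instances with $N=O(K^3)$ for which every extended formulation of the closure has size $2^{\Omega(K)}$.*

*Proof.* *Upper bound:* We convert the separation algorithm into constraints, following Martin [16]. Introduce a variable for each $\phi_i(u,v)$ and each finite entry of (9). Require it to be at most each term in the expression defining it. Add the LP relaxation and the constraints $F_0(0,v)\ge v$.

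By induction, each variable is at most the true value of its entry, and the true values satisfy the defining constraints. Hence the system projects onto the closure.

*Lower bound:* Let $p=\lfloor(K-1)/3\rfloor$ and $n=2p$. Apply the construction before Lemma 5 with $d=2$ to all pairs in $[n]$. Then $H=3p+1\le K$ and $L=O(K^2)$. Use an ordered tree that is binary below each $c_j$. It has $O(K^3)$ nodes and at most $K$ children per node.

For an odd set $U$, change the profits as follows. For every pair in $\delta(U)$, subtract $\gamma/2$ from the profit of the first position of its list under that position's element color.

A contiguous coloring of the first kind in Lemma 5 still has value below $\tau$. One that represents a perfect matching $\Pi$ now has value
$$
\tau-\frac\gamma2\big(|\Pi\cap\delta(U)|-1\big),
$$
which is at most $\tau$ because $|U|$ is odd. By Lemma 4(ii) and (iii), the resulting point $(x^U,y^U)$ lies in the closure.

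Fix a representing coloring for each $\Pi$. By Lemma 4(i), it defines a $(\mathcal Q,S_{\mathcal Q})$ inequality whose slack at $(x^U,y^U)$ is
$$
\frac{\gamma}{2L}\big(|\Pi\cap\delta(U)|-1\big).
$$
The two cited results give the lower bound. □

The lower bound concerns descriptions of the closure itself. Applying the same conversion to Proposition 1 gives a valid relaxation of size $O(N^4)$ that implies every $(\mathcal Q,S_{\mathcal Q})$ inequality.
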